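# How Many Examples per Task Does Noisy Metalearning Need? A Square-Root Law for Massart and Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In metalearning, many classification tasks share an unknown linear representation $\mathbb R^d\to\mathbb R^k$, and each task is solved by its own halfspace on top of it. Aliakbarpour et al. asked how few examples per task allow a good representation to be learned from finitely many tasks. They showed that the answer is $k+2$ when labels are clean. For noisy labels and excess error $\epsilon$, their upper bound is $\tilde O(k/\epsilon^2)$.

We answer the question for Massart and Tsybakov noise, for every fixed $k$ and up to one logarithmic factor. The answer is the *square root* of the sample complexity of a single task. It is $(\gamma\epsilon)^{-1/2}$ under Massart noise with margin $\gamma\in[\epsilon,1/2]$, $\epsilon^{-(2-\alpha)/2}$ under Tsybakov noise with exponent $\alpha$, and $1/\epsilon$ when we assume only that the model contains the Bayes classifiers.

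We also study the dependence on $k$. Any constant level of Massart noise forces $\Omega(k/\sqrt\epsilon)$ examples per task, whatever classifier is later placed on the representation. We match this bound up to logarithms when that classifier is a majority vote of $O(\log(1/\epsilon))$ halfspaces.

## 1 Introduction

A shared representation lets a learner pool data from sources that are individually too small to learn from. When each source is a person or a device, it is often easier to recruit more sources than to collect more data from each one. This raises a basic question, posed by Aliakbarpour et al. [ABB+24]: how small can the tasks be, if we may take any finite number of them?

For halfspaces over a $k$-dimensional linear representation with noiseless labels, they proved that $k+2$ examples per task are necessary and sufficient. The number does not grow with the accuracy. A bad representation occasionally produces $k+2$ examples that no halfspace fits, and the correct representation never does.

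This argument breaks under label noise, since the correct representation then produces such examples too. The upper bound of [ABB+24] that applies to noisy labels is $\tilde O(k/\epsilon^2)$, which is enough to evaluate a representation separately on every task. In single-task learning, bounded noise preserves the noiseless dependence on $\epsilon$ [MN06]. One might therefore hope that a constant number of examples per task still suffices.

We show that it does not. However, tasks can still be quadratically smaller than what is needed to solve any one of them.

**Notation.** Throughout, $m=k+2$ and $\operatorname{sign}(0)=+1$. We write $\delta_z$ for a point mass and $\|\omega\|$ for the total mass of $|\omega|$. Constants $c,C$ depend only on their subscripts and may change between occurrences. The notation $\tilde O$ hides powers of $\log(k/\gamma\epsilon)$.

### 1.1 Problem Setup

A *task* is a distribution $P$ on $\mathbb R^d\times\{\pm1\}$. Let $\beta(x)=\mathbb E[Y\mid X=x]$. A *Bayes classifier* is any $f^*$ with $f^*(X)\beta(X)\ge0$ almost surely. Setting $\mu_P(A)=\mathbb E[|\beta(X)|\mathbf 1_A(X)]$, every classifier $g$ satisfies
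$$P(g(X)\ne Y)-P(f^*(X)\ne Y)=\mu_P(g\ne f^*).$$

A *representation* is a linear map $h:\mathbb R^d\to\mathbb R^k$. A *head* is a halfspace $f_w(z)=\operatorname{sign}\langle w,(z,1)\rangle$ with $w\in\mathbb R^{k+1}$. We say that $h$ *fits* $P$ if some $f_w\circ h$ is a Bayes classifier. For a distribution $Q$ over tasks, define
$$\mathcal E(h;P)=\inf_w\mu_P(f_w\circ h\ne f^*),\qquad \mathcal E(h;Q)=\mathbb E_{P\sim Q}\,\mathcal E(h;P).$$
We always assume that some unknown $h^*$ fits $Q$-almost every task. The distribution of $X$ is arbitrary and may vary between tasks.

The learner receives $n$ independent examples from each of $t$ independent tasks drawn from $Q$. It must output a representation $\hat h$ with $\mathcal E(\hat h;Q)\le\epsilon$, with probability at least $2/3$. This is proper metalearning in the sense of [ABB+24]. Let $n^*$ be the least $n$ for which it is possible in every dimension $d$, with a finite $t$ that does not depend on $Q$. We consider three regimes.

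**Massart.** Every task satisfies $|\beta(X)|\ge\gamma$ almost surely. Equivalently, each Bayes label is flipped with probability at most $(1-\gamma)/2$.

**Tsybakov.** For fixed $A>0$ and $\alpha\in(0,1)$, every task satisfies $P(|\beta(X)|<u)\le Au^{\alpha/(1-\alpha)}$ for $0<u\le1/2$.

**No margin.** There is no further assumption.

We also use two weaker objectives. Let $\mathcal E_T$ be the excess error when the head may be a majority vote of at most $T$ halfspaces, and let $\mathcal E_\infty$ allow any measurable head. Thus $0\le\mathcal E_\infty\le\mathcal E_T\le\mathcal E\le1$.

### 1.2 Overview and Contributions

Our main result (Corollary 4.3) determines $n^*$ for every fixed $k$, up to a factor $O(\log(1/\epsilon))$.

| Regime | Examples to learn one task, up to logarithms | Examples per task, $n^*$ |
|---|---|---|
| Massart, $\epsilon\le\gamma\le1/2$ | $1/(\gamma\epsilon)$ | $1/\sqrt{\gamma\epsilon}$ |
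| Tsybakov | $\epsilon^{-(2-\alpha)}$ | $\epsilon^{-(2-\alpha)/2}$ |
| No margin | $1/\epsilon^2$ | $1/\epsilon$ |

**Upper Bounds (Section 3).** With $n$ examples per task, the learner can estimate the $Q$-average of a polynomial of degree $n$ in $P$. We build a polynomial that exposes bad representations. Whenever $\mathcal E(h;P)>\epsilon$, there are $O_k(1)$ regions, each of $\mu_P$-measure $\Omega_k(\epsilon)$, such that every head is wrong on the whole of one region. Guessing these regions and checking their labels gives
$$n^*\le \frac{C_k\log(1/\epsilon)}{\sqrt{\gamma\epsilon}}.\tag{Theorem 3.5}$$

**Lower Bounds (Section 4).** Since the number of tasks is unrestricted, the hard instances must generate exactly the same distribution of data. We use the freedom to vary the noise rate to write the data distribution of a hard task as a signed mixture of uninformative ones. For $C_k\epsilon\le\gamma\le1/2$, this gives
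$$n^*\ge \frac{c_k}{\sqrt{\gamma\epsilon}}.\tag{Theorem 4.2}$$

**Dependence on the Dimension (Sections 3.3 and 4.2).** For every fixed Massart margin $\gamma\in(0,1)$, the number of examples per task needed for the objective $\mathcal E_T$, with $T=2\lceil\log_2(8/\epsilon)\rceil$, is
$$\tilde\Theta\big(k/\sqrt\epsilon\big).\tag{Theorems 3.6 and 4.4}$$
For a single halfspace head, we obtain $\Omega(k/\sqrt\epsilon)$ and $\tilde O(k^3/\sqrt\epsilon)$. We do not close this gap in $k$.

## 2 Related Work

**Metalearning.** The model goes back to Baxter [Bax00]; see [MPR16] for later generalization bounds. Few examples per task are known to suffice in linear regression under assumptions on the covariates [KSS+20, TJJ21].

The closest work is [ABB+24], which gives the distribution-free bounds quoted above. Alon, Hanneke, Moran and Shalit [AHMS24] characterize, for finite families of classes, when empirical risk minimization succeeds with boundedly many examples per task. Their results concern noiseless labels.

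**Label Noise.** The single-task rates in our table are classical [Tsy04, MN06]. Hanashiro, Shetty and Jaillet [HSJ26] show that bounded noise makes multi-distribution learning costlier than its noiseless version, because each source must be tested. Theorem 4.4 uses their device of hiding one nontrivial instance among others whose Bayes classifier is constant. The nontrivial instance is a Gaussian hidden-direction distribution of the kind used in [DKS17, DKK+22], and we bound its moments by Ingster's method [IS03]. Such bounds ordinarily give approximate indistinguishability, which we must make exact.

**Polynomial and Geometric Methods.** Duality between polynomial approximation and moment matching is a standard statistical tool [WY20]. A precedent for a quadratic saving is [TKV17]: with $n$ tosses of each of many coins, the distribution of their biases can be learned to Wasserstein error $O(1/n)$.

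Our testing polynomials are counterparts of amplitude estimation and amplification [BHMT02]. The latter also gives a $1/\sqrt\epsilon$ rate in noiseless quantum PAC learning [SSG24]. Our learner is classical.

Our certificates use cuttings obtained from random samples [Cla87, HW87], hard-core measures and reweighting [Imp95, Cla95], and the Helly property of halfspaces, whose role in proper learning is studied in [BHMZ20].

## 3 Metalearning Upper Bounds

Call a function *simple* if it takes finitely many values, each on a semialgebraic set. An $n$-example *detector* is a simple real-valued function $\psi$ on $(\mathbb R^k\times\mathbb R^k\times\{\pm1\})^n$. Define
$$\Psi(h,h';P)=\mathbb E_{P^{\otimes n}}\,\psi\big((hX_i,h'X_i,Y_i)_{i\le n}\big).$$
We interpret this as the evidence that a challenger $h'$ provides against $h$.

> **Algorithm 1: Selection by a detector**
>
> 1. Draw $t$ tasks and $n$ examples from each.
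> 2. Let $\hat\Psi(h,h')$ be the average of $\psi$ over the $t$ data sets.
> 3. Return $\hat h\in\arg\min_h\max_{h'}\hat\Psi(h,h')$.

**Lemma 3.1 (From detection to learning).** *Let $q>0$. Suppose that for all $h,h'$ and all tasks $P$ in the noise regime,*

- *(Positivity) $\Psi(h,h';P)\ge0$;*
- *(Soundness) $\Psi(h,h';P)\le\epsilon q/8$ if $h$ fits $P$;*
- *(Completeness) $\Psi(h,h';P)\ge q$ if $h'$ fits $P$ and $\mathcal E(h;P)>\epsilon/2$.*

*Then Algorithm 1 succeeds with $t\le C_{\psi,q,\epsilon}\,d$ tasks. The same holds with $\mathcal E_T$ in place of $\mathcal E$.*

### 3.1 Guessing and Testing

The value $q$ may be very small. This allows a detector to guess a certificate against $h$ and then verify it.

The first few examples, together with a random choice from a finite set, determine the certificate. We then specify a value $V\in[0,1]$ that is a fixed polynomial in expectations of simple functions of the certificate and fresh examples. A product of expectations is the expectation of a product evaluated on disjoint examples. Hence $\Psi=\mathbb E V$ comes from a detector and satisfies Positivity. Its sample size is the number of examples used for guessing, plus the degree of $V$ in $P$.

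We need one tool for each stage.

**Lemma 3.2 (Guessing a head).** *There is a semialgebraic rule that maps $m$ points of $\mathbb R^k$ and $m$ signs to a head $G$, with the following property. For every distribution $D$, head $f$ and $\xi\in(0,1/2)$, independent points from $D$ and uniform signs give*
$$\Pr\big[D(G\ne f)\le\xi\big]\ge(\xi/k)^{Ck}.$$

**Lemma 3.3 (Comparing two probabilities).** *For $a,\zeta\in(0,1/2)$, there is a polynomial $\pi:[0,1]^2\to[0,1]$ of degree $O(a^{-1}\log(1/\zeta))$ such that*
$$p^+\le p^-\ \Longrightarrow\ \pi(p^+,p^-)\le\zeta,\qquad \sqrt{p^+}-\sqrt{p^-}\ge a\ \Longrightarrow\ \pi(p^+,p^-)\ge\tfrac12 .$$

### 3.2 Upper Bound for Fixed $k$

Without noise, $m$ labeled points can refute a representation. With noise, a single label is unreliable, so we replace points by regions. The next lemma provides regions whose measure is linear in the excess error.

**Lemma 3.4 (Regional certificates).** *There are integers $s,N$, depending only on $k$, and a semialgebraic rule that maps any $z_1,\dots,z_s\in\mathbb R^k$ to nonempty sets $W_1,\dots,W_N$ covering $\mathbb R^{k+1}$, with the following property. Put*
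$$E_j=\{(z,y): f_w(z)\ne y\text{ for all }w\in W_j\}.$$
*Let $\mu$ be a measure of mass at most one on $\mathbb R^k\times\{\pm1\}$, under which every head errs on a set of measure at least $\theta>0$. Call $(z_1,\dots,z_s)$ good if $\mu(E_j)\ge\theta/(2m)$ for all $j$. Then the good tuples have measure at least $\theta^s/2$ under the $s$-fold product of the $z$-marginal of $\mu$.*

We analyze the detector under a condition that covers all three regimes:
$$P(|\beta(X)|<\gamma)\le\epsilon/\gamma.\tag{1}$$

Apply the rule of Lemma 3.2 to $m$ points $h'X_i$, and let $g=G\circ h'$. Apply the rule of Lemma 3.4 to $s$ further points $hX_i$. Define
$$A_j=\{x:(hx,g(x))\in E_j\},\qquad p_j^\pm=P\big(X\in A_j,\ Yg(X)=\pm1\big),\qquad V=\prod_{j=1}^N\pi(p_j^+,p_j^-).$$
Here $\pi$ comes from Lemma 3.3 with $a=\sqrt{\gamma\epsilon}/(16m)$ and a value of $\zeta$ chosen below.

**Soundness.** Suppose $f^*=f_w\circ h$. Whatever the guesses, $w$ belongs to some $W_j$, and $g=-f^*$ throughout $A_j$. Therefore $p_j^+-p_j^-=-\mu_P(A_j)\le0$, and $V\le\zeta$.

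**Completeness.** Suppose $f^*$ is a head on $h'$ and $\mathcal E(h;P)>\epsilon/2$. Let $\mu$ be the image of $\mu_P$ under $x\mapsto(hx,f^*(x))$, and take $\theta=\epsilon/2$ in Lemma 3.4. Since $\mu_P$ is dominated by the law of $X$, the $s$ points are good with probability at least $(\epsilon/2)^s/2$. Put $b=\epsilon/(4m)$. Independently, $P(g\ne f^*)\le b/8$ with probability at least $(b/8k)^{Ck}$.

Assume both events hold, fix $j$, and let $u=\mu_P(A_j)$. Replacing $g$ by $f^*$ changes $A_j$ only inside $\{g\ne f^*\}$. Thus $u\ge7b/8\ge\epsilon/(5m)$, and
$$p_j^+-p_j^-\ge u-\frac b4\ge\frac u2,\qquad p_j^++p_j^-\le\frac{\epsilon+u}{\gamma}\le\frac{6mu}{\gamma},$$
where the second bound uses (1). It follows that
$$\sqrt{p_j^+}-\sqrt{p_j^-}\ \ge\ \frac{p_j^+-p_j^-}{\sqrt{2(p_j^++p_j^-)}}\ \ge\ \sqrt{\frac{\gamma u}{48m}}\ \ge\ a .$$
So $V\ge2^{-N}$ on these events, and Completeness holds with
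$$q=2^{-N-1}(\epsilon/2)^s(b/8k)^{Ck}\ge\epsilon^{C_k}.$$

Choose $\zeta=\epsilon q/8$. The detector uses $m+s+O(Na^{-1}\log(1/\zeta))$ examples. Lemma 3.1 now proves the following.

**Theorem 3.5 (Upper bound for fixed $k$).** *Let $0<\epsilon\le1/2$ and $\epsilon\le\gamma\le1$. If every task satisfies (1), then Algorithm 1 succeeds with*
$$n\le\frac{C_k\log(1/\epsilon)}{\sqrt{\gamma\epsilon}}\qquad\text{and}\qquad t\le C_{k,\gamma,\epsilon}\,d.$$

### 3.3 Polynomial Dependence on $k$

The number of regions above grows exponentially with $k$. A second detector avoids this, at the price of a worse dependence on $\gamma$. It guesses a reweighting of the task under which every head makes many mistakes. It then simulates examples from the reweighted task, at a cost of $\tilde O(1/\sqrt\epsilon)$ in degree for each one.

**Theorem 3.6 (Upper bound for growing $k$).** *Assume Massart noise with margin $\gamma$, and let $0<\epsilon\le1/2$. With $t\le C_{k,\gamma,\epsilon}\,d$ tasks, Algorithm 1 can achieve either of the following with probability at least $2/3$:*

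1. *$\mathcal E_T(\hat h;Q)\le\epsilon$ for $T=2\lceil\log_2(8/\epsilon)\rceil$, using $n=\tilde O\big(k/(\gamma^2\sqrt\epsilon)\big)$;*
2. *$\mathcal E(\hat h;Q)\le\epsilon$, using $n=\tilde O\big(k^3/(\gamma^2\sqrt\epsilon)\big)$.*

## 4 Metalearning Lower Bounds

The data from one random task has law $Q^{(n)}=\int P^{\otimes n}\,dQ(P)$. If two metadistributions have the same $Q^{(n)}$, no number of tasks distinguishes them.

Let $\mathcal K$ be a set of tasks. A signed measure on data sets has *cost at most $c$ over $\mathcal K$* if it equals $\int R^{\otimes n}\,d\omega(R)$ for a signed measure $\omega$ on $\mathcal K$ with $\|\omega\|\le c$.

**Lemma 4.1 (Hiding a metadistribution).** *Suppose $\lambda$ is a metadistribution and $\lambda^{(n)}$ has cost at most $2$ over $\mathcal K$. Then there are metadistributions $\mathsf Y,\mathsf N$ with $\mathsf Y^{(n)}=\mathsf N^{(n)}$. Here $\mathsf N$ is supported on $\mathcal K$, and $\mathsf Y$ is a mixture of $\lambda$, with weight at least $2/3$, and a distribution on $\mathcal K$.*

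*Proof.* Write $\omega=\omega^+-\omega^-$. Comparing total masses gives $\omega(\mathcal K)=1$, so $Z=\omega^+(\mathcal K)\le3/2$. Take $\mathsf Y=(\lambda+\omega^-)/Z$ and $\mathsf N=\omega^+/Z$. ∎

### 4.1 Dependence on the Noise

**Theorem 4.2 (Lower bound for fixed $k$).** *For every $k\ge1$ there is a constant $B_k$ such that, if $0<\gamma\le1/2$ and $\epsilon\le\gamma/B_k$, every successful learner in dimension $d=k+1$ needs*
$$n>\frac1{\sqrt{B_k\gamma\epsilon}}.$$
*This holds even if every task satisfies both $|\beta(X)|\ge\gamma$ and $P(|\beta(X)|<1/2)\le B_k\epsilon/\gamma$.*

*Proof sketch.* We give two points equal positive-label mass $v$ and slightly different negative-label masses, both of order $\rho\asymp\epsilon/\gamma$. Their Bayes labels differ only when $v$ lies in an interval of length $O(\gamma\rho)$ around $\rho$. By Bernstein's inequality, a polynomial needs degree $\Omega(1/(\gamma\sqrt\rho))$ to single out this interval. The full proof is in Appendix C.1.

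**Corollary 4.3 (Square-root law).** *Fix $k\ge1$ and, in the Tsybakov regime, $A$ and $\alpha$. For sufficiently small $\epsilon$,*
$$c\,R\le n^*\le C\,R\log(1/\epsilon),$$
*where $R=(\gamma\epsilon)^{-1/2}$ under Massart noise with $\epsilon\le\gamma\le1/2$, $R=\epsilon^{-(2-\alpha)/2}$ under Tsybakov noise, and $R=1/\epsilon$ with no margin. The constants depend only on the fixed parameters.*

*Proof.* For the upper bounds, apply Theorem 3.5. Condition (1) holds with the given $\gamma$, with $\gamma=(\epsilon/A)^{1-\alpha}$, and with $\gamma=\epsilon$, respectively.

For the lower bounds, apply Theorem 4.2 with margin $\max\{\gamma,B_k\epsilon\}$, $(B_k\epsilon/A)^{1-\alpha}$, and $B_k\epsilon$, respectively. In the second case the chosen margin $\gamma$ satisfies $B_k\epsilon/\gamma=A\gamma^{\alpha/(1-\alpha)}$, so the hard tasks obey the Tsybakov condition. ∎

### 4.2 Dependence on $k$

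The next bound shows that the costs of dimension and accuracy multiply. It applies to arbitrarily small constant noise levels.

**Theorem 4.4 (Lower bound for growing $k$).** *For every $\gamma\in(0,1)$ there are $c_\gamma>0$ and an integer $L_\gamma$ such that the following holds. Under Massart noise with margin $\gamma$, for $k\ge1$, $d=L_\gamma k$ and $\epsilon\le c_\gamma$, achieving $\mathcal E_\infty(\hat h;Q)\le\epsilon$ with probability $2/3$ requires*
$$n\ge c_\gamma\,k/\sqrt\epsilon .$$

*Proof sketch.* We perturb a task with a constant Bayes classifier on a set of mass $\rho\asymp\epsilon$, in a random direction of a hidden $k$-dimensional subspace. Expand the law of the data in powers of the perturbation. Markov's inequality for derivatives bounds the cost of the $j$th term by $(C\rho n^2/j^2)^j$ times the norm of the perturbation's $j$th moment. Matching Gaussian moments up to order seven makes that norm at most $(Cj^2/k^2)^j$. The resulting series is geometric with ratio $O(\rho n^2/k^2)$. The full proof is in Appendix C.2.

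## 5 Discussion

Under Massart or Tsybakov noise, the size of each task must grow with the desired accuracy, at the square root of the single-task rate. In particular, any constant level of Massart noise changes the answer from $k+2$ to $\Omega(k/\sqrt\epsilon)$.

**Future Directions.**

1. **Single halfspace heads.** For constant margin, the optimal dependence on $k$ lies between $k$ and $k^3$, up to logarithms.
2. **Number of tasks and running time.** Our task bounds are linear in $d$, but their constants depend on the coefficients of the testing polynomials, which may be exponentially large. We make no claim of computational efficiency.
3. **Vanishing noise.** Our bounds do not determine how $n^*$ approaches its noiseless value as $\gamma\to1$.

## A Standard Tools

**VC bounds** [BBL05, HW87]. For a class of VC dimension at most $v\ge1$ and a sample of size $M$, the expected uniform deviation is $O(\sqrt{v/M})$. Also, with probability at least $7/8$, every set $S$ in the class satisfies
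$$|\hat P(S)-P(S)|\le C\Big(\sqrt{P(S)\ell/M}+\ell/M\Big),\qquad \ell=v\log(2M).\tag{2}$$
In particular, every set missed by the sample then has probability $O(\ell/M)$.

**Semialgebraic classes** [GJ95]. A class defined by a fixed Boolean combination of polynomial inequalities, of bounded degree in $p$ real parameters, has VC dimension $O(p)$. By the Tarski–Seidenberg theorem, quantifying over real variables preserves semialgebraicity.

**Kirchberger's theorem** [Kir03]. A finite labeled set in $\mathbb R^k$ is consistent with a head if each subset of at most $m$ points is. Together with uniform convergence, this implies:

> **(K)** If $\mu$ is a finite measure on labeled points and $\mu^{\otimes m}$-almost every tuple is consistent with a head, then $\inf_w\mu(f_w(z)\ne y)=0$.

**Polynomial inequalities** [BE95]. A trigonometric polynomial $p$ of degree $n$ satisfies $\|p'\|_\infty\le n\|p\|_\infty$ (Bernstein). If an algebraic polynomial of degree at most $n$ is bounded by one on $[0,1]$, then V. Markov's inequality bounds its $j$th coefficient, for $j\ge1$, in absolute value by
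$$\frac{(2n)^{2j}}{(2j)!}\le\Big(\frac{en}{j}\Big)^{2j}.\tag{3}$$

**Duality.** Let $I\subset\mathbb R$ be compact. If a linear functional on polynomials of degree at most $n$ is bounded by $c\sup_I|p|$, then it is integration against a signed measure on $I$ of norm at most $c$. This follows from the Hahn–Banach and Riesz theorems.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

The pair $(h,h')$ has $2dk$ parameters, and the arguments of $\psi$ depend linearly on them. Each level set of $\psi$ therefore defines a class of sets of data sets with VC dimension $O_\psi(d)$. With $C_{\psi,q,\epsilon}\,d$ tasks and probability at least $2/3$, all the averages $\hat\Psi(h,h')$ are within $\epsilon q/16$ of their means.

On this event, the choice of $\hat h$ and Soundness give
$$\mathbb E_Q\Psi(\hat h,h^*;P)\le\sup_{h'}\mathbb E_Q\Psi(h^*,h';P)+\epsilon q/8\le\epsilon q/4 .$$
By Positivity and Completeness, $Q(\mathcal E(\hat h;P)>\epsilon/2)\le\epsilon/4$. Hence $\mathcal E(\hat h;Q)\le3\epsilon/4$. The argument for $\mathcal E_T$ is identical. ∎

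### B.2 Proof of Lemma 3.2

The rule is the hard-margin classifier. If all signs agree, return that constant. If the two convex hulls are disjoint, return the halfspace bounded by the perpendicular bisector of a closest pair. This does not depend on the choice of pair. Otherwise return $+1$.

We use the subsampling argument of [ABB+24]. Draw $M=\lceil Ck/\xi^2\rceil$ points and label them by $f$. With probability at least $1/2$, every consistent head is $\xi$-close to $f$.

Some $m$ of these points yield a consistent head under the rule. This is clear if only one label occurs. Otherwise, let $(u^+,u^-)$ be a closest pair in the two hulls. The vector $(u^+-u^-,1,1)\in\mathbb R^m$ lies in the cone generated by $(z,1,0)$ for positive points and $(-z,0,1)$ for negative points. By Carathéodory's theorem, at most $m$ points suffice. The hulls of any subset containing them include a closest pair, and so give the same bisector.

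By symmetry, a fixed $m$-subset with its true labels succeeds with probability at least $M^{-m}/2$. Random signs equal these labels with probability $2^{-m}$. Finally, $(2M)^{-m}/2\ge(\xi/k)^{Ck}$. ∎

### B.3 Proof of Lemma 3.3

Write $p=\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. The Fejér kernel
$$K(v)=\frac{\sin^2(Dv/2)}{2\pi D\sin^2(v/2)}$$
is a trigonometric polynomial of degree below $D$ and a probability density on $[-\pi,\pi]$. On that interval, $K(v)\le\pi/(2Dv^2)$.

Let $U\in[0,\pi]$ have density $K(u-\vartheta)+K(u+\vartheta)$. This density is even in $\vartheta$, so it is a polynomial of degree below $D$ in $\cos\vartheta=1-2p$. Moreover,
$$\Pr[|U-\vartheta|>a/4]\le4\pi/(Da)\le1/10$$
for $D=\lceil40\pi/a\rceil$. Thus $\sin(U/2)$ is within $a/8$ of $\sqrt p$ with probability at least $9/10$.

Draw such estimates independently for $p^+$ and $p^-$, and vote to accept if their difference exceeds $a/2$. In either case of the lemma, the vote is correct with probability at least $4/5$. The probability that a majority of $O(\log(1/\zeta))$ independent votes accept is the required polynomial. ∎

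### B.4 Proof of Lemma 3.4

**A hard core.** We first find $\nu\le\mu$, of mass at least $\theta$, such that every head errs on at least a $1/m$ fraction of $\nu$.

Call a measure on $m$-tuples a *packing* of $\mu$ if it is concentrated on tuples consistent with no head, and the sum of its $m$ marginals is at most $\mu$. Repeatedly choose a packing of the remaining measure with at least half the supremal mass, and subtract the sum of its marginals. Let $\nu$ be the total subtracted over countably many steps, and put $\mu_\infty=\mu-\nu$.

The chosen masses are summable, so $\mu_\infty$ has no nonzero packing. The restriction of $m^{-1}\mu_\infty^{\otimes m}$ to inconsistent tuples is a packing of $\mu_\infty$, and hence is zero. By (K), heads achieve arbitrarily small error under $\mu_\infty$. Therefore $\nu$ has mass at least $\theta$. Every head errs somewhere on each packed tuple, so it errs on at least a $1/m$ fraction of $\nu$.

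**The cover.** Consider the arrangement in $\mathbb R^{k+1}$ formed by the coordinate hyperplanes and the hyperplanes orthogonal to $(z_i,1)$, for $i\le s$. It has at most $2\binom{s+k+1}{k}$ one-dimensional faces. Represent each by its unit vector, which we call a ray.

Say that $z$ *splits* a finite set $S$ of vectors if $\langle r,(z,1)\rangle$ takes both positive and negative values for $r\in S$. If $z$ does not split $S$, then $f_w(z)$ is constant for $w$ in
$$W(S)=\Big\{\sum_{r\in S}\lambda_r r:\lambda_r>0\Big\},\qquad W(\emptyset)=\{0\}.$$

The rule lists $W(S)$ for every set $S$ of at most $k+1$ rays that no $z_i$ splits. We order the list lexicographically and pad it by repetition to a fixed length $N$. This rule is semialgebraic.

The listed sets cover $\mathbb R^{k+1}$. Indeed, each closed face is a pointed cone generated by its rays. By Carathéodory's theorem, each of its points is a strictly positive combination of at most $k+1$ of them. No $z_i$ splits a set of rays from one closed face.

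**Good tuples.** As $S$ ranges over all sets of at most $k+1$ vectors, the sets $\{z:z\text{ splits }S\}$ form a class of VC dimension $O_k(1)$. Draw $z_1,\dots,z_s$ from normalized $\nu$. By (2), for a suitable $s=s(k)$ and with probability at least $1/2$, every listed $S$ is split by at most a $1/(2m)$ fraction of $\nu$.

On this event, fix $W_j=W(S)$ and any $w\in W_j$. The head $f_w$ errs on at least a $1/m$ fraction of $\nu$. Each such example that does not split $S$ belongs to $E_j$. Hence $\mu(E_j)\ge\theta/(2m)$. Since $\nu\le\mu$ has mass at least $\theta$, the good tuples have product measure at least $\theta^s/2$. ∎

### B.5 Proof of Theorem 3.6

Take $r=2$ for part 1 and $r=m$ for part 2. Set $a_0=\epsilon/8$ and $T=r\lceil\log_2(1/a_0)\rceil$. For a classifier $g$ and heads $f_1,\dots,f_j$, define the weight
$$a(x)=\min\Big\{1,\ a_0\,2^{\#\{i\le j:\ f_i(hx)\ne g(x)\}}\Big\}.$$
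Let $P_a$ be $P$ reweighted by $a$ and normalized. Its conditional label distribution is that of $P$.

**An explicit hard core.** Suppose the relevant excess error of $h$ on $P$ exceeds $\epsilon/2$. We claim that, with $g=f^*$, some $j<T$ heads give a weight $a^*$ satisfying
$$P_{a^*}(f\circ h\ne f^*)>1/T\quad\text{for every head }f.\tag{4}$$

Otherwise, we can add $T$ heads in turn, each multiplying $\mathbb Ea$ by at most $1+1/T$. At the end, $\mathbb Ea\le ea_0\le\epsilon/2$. Let $B$ be the set on which at least $T/r$ of these heads disagree with $f^*$. Since $a=1$ on $B$, we have $P(B)\le\epsilon/2$.

If $r=2$, the majority vote agrees with $f^*$ outside $B$. If $r=m$, any $m$ points outside $B$ receive fewer than $T$ errors in total, so one of the heads is correct on all of them. By (K), a single head then has arbitrarily small disagreement outside $B$. Either conclusion contradicts the assumed excess error, which proves the claim.

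**The detector.** Choose $j\in\{0,\dots,T-1\}$ uniformly. Using Lemma 3.2 on disjoint examples, guess $g$ as a head on $h'$ and $f_1,\dots,f_j$ as heads on $h$. Let $a$ be the resulting weight, and put $p=\mathbb Ea\in[a_0,1]$.

Say that $M$ examples *pass* if $g$ makes at least $\gamma M/(2T)$ fewer mistakes on them than every $f\circ h$. This is a semialgebraic condition. With $\mathsf C_D$ the Chebyshev polynomial of degree $D$, put
$$\tau(p)=\mathsf C_D\Big(\frac{1+a_0-2p}{1-a_0}\Big)\Big/\mathsf C_D\Big(\frac{1+a_0}{1-a_0}\Big).$$
Then $\tau(0)=1$ and $|\tau|\le2e^{-2D\sqrt{a_0}}$ on $[a_0,1]$. Choose $D=O(\log(2M)/\sqrt\epsilon)$ so that $\tau^2\le1/(2M)$ there. Define
$$V=\Big(\frac{1-\tau(p)^2}{p}\Big)^{M}\,\mathbb E_{P^{\otimes M}}\Big[\mathbf 1\{\text{pass}\}\prod_{i=1}^Ma(X_i)\Big]=\big(1-\tau(p)^2\big)^M\,P_a^{\otimes M}(\text{pass}).$$
Since $1-\tau(p)^2$ is divisible by $p$, this is a polynomial in $P$ of degree at most $2DM$. It lies between half the passing probability and the passing probability.

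**Soundness.** Suppose $f^*$ is a head on $h$, and let
$$Z_i=\mathbf 1\{f^*(X_i)\ne Y_i\}-\mathbf 1\{g(X_i)\ne Y_i\}.$$
Given $X_i$, this variable is either zero or $\pm1$-valued with mean at most $-\gamma$. Hoeffding's lemma gives $\mathbb Ee^{\gamma Z_i}\le1$. Passing requires $\sum_iZ_i\ge\gamma M/(2T)$, so for every guess,
$$V\le\exp\big(-\gamma^2M/(2T)\big).\tag{5}$$

**Completeness.** Suppose $f^*$ is a head on $h'$ and (4) holds. First consider the ideal guess $g=f^*$, $a=a^*$. For a head $f$, let $u=P_{a^*}(f\circ h\ne f^*)>1/T$. The two events
$$\{f(hX)\ne f^*(X),\ Y=f^*(X)\}\quad\text{and}\quad\{f(h X)\ne f^*(X),\ Y=-f^*(X)\}$$
have probabilities at most $u$, and the first exceeds the second by at least $\gamma u$. Each ranges over a class of VC dimension at most $k+1$.

If $M\ge CkT\gamma^{-2}\log(2M)$, then (2) shows that, with probability at least $3/4$, both empirical frequencies are accurate to $\gamma u/4$ for all $f$. The sample then passes.

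Now let $\xi=a_0/(8MT)$. With probability at least $T^{-1}(\xi/k)^{CkT}$, we choose the right $j$ and every guessed head is $\xi$-close to its target. In that case,
$$\operatorname{TV}(P_a,P_{a^*})\le T\xi/a_0,\qquad P_{a^*}(g\ne f^*)\le\xi/a_0.$$
The passing probability differs from the ideal one by at most $M(T+1)\xi/a_0\le1/4$. Hence $V\ge1/4$, and Completeness holds with
$$q=(4T)^{-1}(\xi/k)^{CkT}.$$

Since $\log(1/q)=O(kT\log(kMT/\epsilon))$, some $M=\tilde O(kT^2/\gamma^2)$ meets the requirement above and makes (5) at most $\epsilon q/8$. The detector uses at most
$$mT+2DM=\tilde O\big(kT^2/(\gamma^2\sqrt\epsilon)\big)$$
examples. Lemma 3.1 proves both parts. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.2

Put $b=3m2^m$, $B_k=5000b$, $\rho=2b\epsilon/\gamma\le1/2500$ and $\kappa=(1+\gamma)/(1-\gamma)\le3$. Suppose that
$$n\le\frac1{\sqrt{B_k\gamma\epsilon}}=\frac1{50\gamma\sqrt\rho}.$$

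**Geometry.** All tasks are supported on the $m$ points $0,e_1,\dots,e_{k+1}$. For $l\in\{1,2\}$, let $\sigma_l$ label $e_l$ negatively and every other point positively.

Let $h_l$ map the $e_j$ with $j\ne l$ to the standard basis of $\mathbb R^k$, and map $e_l$ to $(1,\dots,1)/(k+1)$. The image consists of the vertices and centroid of a simplex. An affine function takes arbitrary values at the vertices, and their average at the centroid. Hence heads on $h_l$ realize every labeling except $\pm\sigma_l$.

By Radon's theorem, every representation fails to realize some labeling, and also its negation.

**Tasks.** For $v\in[0,1/4]$, define $P^l_v$ by
$$P^l_v(e_1,+1)=P^l_v(e_2,+1)=v,\qquad P^l_v(e_l,-1)=\kappa\rho,\qquad P^l_v(e_{3-l},-1)=\rho/\kappa.$$
Spread the remaining mass, which is at least $1/4$, evenly over the other $k$ points with label $+1$.

At $v=\rho$, the task has margin $\gamma$ and Bayes labeling $\sigma_l$. Every point has $\mu_P$-measure at least $\min\{\gamma\rho,1/(4k)\}\ge\gamma\rho/m$.

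For $v\in I=[0,\rho/\kappa^2]\cup[\kappa^2\rho,1/4]$, the margin is at least $\gamma$ and the points $e_1,e_2$ have the same Bayes label. Both $h_1$ and $h_2$ fit these tasks.

For every $v$, a point with $|\beta|<1/2$ has total mass below four times its negative-label mass. Thus
$$P^l_v(|\beta|<1/2)\le4\rho(\kappa+1/\kappa)\le14\rho\le B_k\epsilon/\gamma.$$

**Hiding $P^l_\rho$.** Let $p$ be a polynomial of degree at most $n$ with $|p|\le1$ on $I$, and let $S=\max_{[0,1/4]}|p|$. Substituting $v=\frac14\sin^2(\vartheta/2)$ gives a trigonometric polynomial of degree at most $n$. The gap in $I$ corresponds to an interval of $\vartheta\in[0,\pi]$ of length
$$2\arcsin(2\kappa\sqrt\rho)-2\arcsin(2\sqrt\rho/\kappa)\le\frac{8}{\sqrt3}\sqrt\rho\,\Big(\kappa-\frac1\kappa\Big)\le25\gamma\sqrt\rho.$$
Bernstein's inequality gives $S\le1+25n\gamma\sqrt\rho\,S\le1+S/2$. In particular, $|p(\rho)|\le2$.

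The probabilities under $(P^l_v)^{\otimes n}$ are polynomials of degree at most $n$ in $v$. By duality, $(P^l_\rho)^{\otimes n}$ has cost at most $2$ over $\{P_v^l:v\in I\}$. Let $\mathsf Y_l,\mathsf N_l$ be given by Lemma 4.1.

**Conclusion.** Let $\mathsf A$ choose a uniform labeling outside $\{\pm\sigma_1,\pm\sigma_2\}$ and return the noiseless task with that labeling and uniform marginal. Define
$$Q_l=\tfrac13(\mathsf Y_l+\mathsf N_{3-l}+\mathsf A).$$
Then $h_{3-l}$ fits every task of $Q_l$, and $Q_1^{(n)}=Q_2^{(n)}$.

Consider any representation $h$. If it misses $\sigma_l$, then
$$\mathcal E(h;Q_l)\ge\frac13\cdot\frac23\cdot\frac{\gamma\rho}{m}\ge2\epsilon.$$
If it misses a labeling used by $\mathsf A$, its excess error under both metadistributions is at least $1/(3m2^m)=1/b\ge2\epsilon$.

So every output fails on at least one $Q_l$. The output has the same law under both, and the learner therefore fails on one of them with probability at least $1/2$. ∎

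### C.2 Proof of Theorem 4.4

Put $\eta=\min\{1/4,(1-\gamma)/2\}$. Let $\mathcal K$ be the set of tasks with $P(Y=-1\mid X)\le\eta$ almost surely. This set is convex. Its members have margin at least $\gamma$, and every representation fits them through the constant head.

**A one-dimensional profile.** Let $G$ be standard Gaussian. For $\theta\ge1$, let $p_\theta$ be the polynomial of degree at most seven satisfying
$$\mathbb E\big[p_\theta(G)G^i\mathbf 1\{|G|\le1\}\big]=(1-\eta/2)\,\mathbb E\big[G^i\mathbf 1\{G>\theta\}\big],\qquad 0\le i\le7.$$
The matrix of this linear system is a fixed invertible Gram matrix, and the right side tends to zero as $\theta\to\infty$. Fix $\theta=\theta(\eta)$ with $|p_\theta|\le\eta/2$ on $[-1,1]$. Define
$$\phi(u)=(1-\eta/2)\mathbf 1\{u>\theta\}-p_\theta(u)\mathbf 1\{|u|\le1\},\qquad b=\Pr[G>\theta].$$

Then $|\phi|\le1$, and its Hermite coefficients of degree below eight vanish. Conditioning on a standard Gaussian of correlation $c$ multiplies the Hermite coefficient of degree $i$ by $c^i$. Therefore, for $X\sim N(0,I_d)$, unit vectors $w,w'$ and any orthogonal projection $\Pi$,
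$$\big|\mathbb E[\phi(\langle w,X\rangle)\phi(\langle w',X\rangle)]\big|\le\langle w,w'\rangle^8,\qquad \big\|\mathbb E[\phi(\langle w,X\rangle)\mid\Pi X]\big\|_2\le\|\Pi w\|^8.\tag{6}$$

**Tasks.** Let $L=\lceil8/b\rceil$ and $\rho=7L\epsilon/b$, and assume $\epsilon$ is small enough that $\rho\le1$. Split $\mathbb R^{Lk}$ into orthogonal $k$-dimensional subspaces $U_1,\dots,U_L$.

Under $\nu_0$, let $X$ be standard Gaussian and let $Y=-1$ independently with probability $\eta/2$. Under $\nu_w$, change this conditional probability to $\eta/2+\phi(\langle w,X\rangle)$. Set
$$P_0=(1-\rho)\delta_{(0,+1)}+\rho\nu_0\in\mathcal K,\qquad P_w=P_0+\rho\Delta_w,\qquad \Delta_w=\nu_w-\nu_0.$$
The task $P_w$ has margin at least $\gamma$, Bayes classifier $\operatorname{sign}(\theta-\langle w,x\rangle)$, and Bayes error $\rho(\eta/2-b)$.

Fix $l$, and let $w,w'$ be independent and uniform on the unit sphere of $U_l$. The density of $\Delta_w$ with respect to Gaussian measure times counting measure is $-y\phi(\langle w,x\rangle)$. By Cauchy–Schwarz, (6), and the bound $\mathbb E\langle w,w'\rangle^{8j}\le(8j/k)^{4j}$,
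$$\big\|\mathbb E_w\Delta_w^{\otimes j}\big\|\le2^j\big(\mathbb E\langle w,w'\rangle^{8j}\big)^{1/2}\le\Big(\frac{128j^2}{k^2}\Big)^j.\tag{7}$$

**Exact hiding.** For a signed measure $v$, expand
$$(P_0+v)^{\otimes n}=P_0^{\otimes n}+\sum_{j=1}^n\Lambda_j(v,\dots,v),$$
where $\Lambda_j$ is symmetric and multilinear. Write $\Lambda_j[v]=\Lambda_j(v,\dots,v)$. We bound costs over $\mathcal K$ in four steps.

1. If $R\in\mathcal K$, then $P_0+s(R-P_0)\in\mathcal K$ for $s\in[0,1]$. The coefficient of $s^j$ in its $n$th tensor power is $\Lambda_j[R-P_0]$. By (3) and duality, this coefficient has cost at most $(en/j)^{2j}$.

2. Let $v_i=R_i-P_0$ with $R_i\in\mathcal K$. Polarization gives
$$\Lambda_j(v_1,\dots,v_j)=\frac1{j!}\sum_{\emptyset\ne S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\,|S|^j\,\Lambda_j\Big[\frac1{|S|}\sum_{i\in S}v_i\Big].$$
By convexity of $\mathcal K$, its cost is at most $(2e)^j(en/j)^{2j}$.

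3. Both $\delta_{(x,+1)}$ and $R_x=(1-\eta)\delta_{(x,+1)}+\eta\delta_{(x,-1)}$ belong to $\mathcal K$, and
$$\delta_{(x,-1)}-P_0=\frac1\eta(R_x-P_0)-\frac{1-\eta}{\eta}\big(\delta_{(x,+1)}-P_0\big).$$
So for any labeled points $z_1,\dots,z_j$, the measure $\Lambda_j(\delta_{z_1}-P_0,\dots,\delta_{z_j}-P_0)$ has cost at most $(4e/\eta)^j(en/j)^{2j}$. The representing measure constructed in these steps depends measurably on the points.

4. Since $\Delta_w$ has total mass zero, $\Delta_w=\int(\delta_z-P_0)\,d\Delta_w(z)$. Integrating step 3 against $\mathbb E_w\Delta_w^{\otimes j}$ and using (7), we find that $\mathbb E_w\Lambda_j[\rho\Delta_w]$ has cost at most
$$\rho^j\Big(\frac{4e}{\eta}\Big)^j\Big(\frac{en}{j}\Big)^{2j}\Big(\frac{128j^2}{k^2}\Big)^j=\Big(\frac{512e^3\rho n^2}{\eta k^2}\Big)^j.$$

Suppose $n\le k\sqrt{\eta/\rho}/144$. The last expression is then at most $2^{-j}$, so $\mathbb E_wP_w^{\otimes n}$ has cost at most $2$. Let $\mathsf Y_l,\mathsf N_l$ be given by Lemma 4.1, and define
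$$Q_l=\frac1L\Big(\mathsf Y_l+\sum_{l'\ne l}\mathsf N_{l'}\Big).$$
The coordinate map onto $U_l$ fits every task of $Q_l$, and $Q_l^{(n)}$ does not depend on $l$.

**Conclusion.** Consider any representation $h$, and let $\Pi$ project onto its row space. Then
$$\sum_{l=1}^L\mathbb E_{w\in U_l}\|\Pi w\|^2=\frac{\operatorname{tr}\Pi}{k}\le1.$$
For at least half of the indices $l$, the summand is at most $2/L$. For each of these, $\|\Pi w\|^2\le4/L$ with probability at least $1/2$.

For such $w$, (6) shows that every $\pm1$-valued function $g$ of $hX$ satisfies
$$\mathbb E_{\nu_w}[Yg]=\mathbb E\big[(1-\eta-2\phi(\langle w,X\rangle))\,g\big]\le1-\eta+2(4/L)^4\le1-\eta+b.$$
Its error under $P_w$ is therefore at least $\rho(\eta-b)/2$, and $\mathcal E_\infty(h;P_w)\ge\rho b/2$. Hence, for at least half of the indices,
$$\mathcal E_\infty(h;Q_l)\ge\frac1L\cdot\frac23\cdot\frac12\cdot\frac{\rho b}2=\frac{7\epsilon}6.$$

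The learner's output has the same law under every $Q_l$, so it fails on one of them with probability at least $1/2$. Success therefore requires
$$n>\frac{k}{144}\sqrt{\frac{\eta b}{7L\epsilon}}.$$
Since $\eta$, $b$ and $L$ depend only on $\gamma$, the theorem follows. ∎
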